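# Sharp limits on the number of machines in distributed learning for partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ observations from a partial linear model are spread over $m$ machines, the available guarantees for the linear coefficients restrict $m$ through the smoothness of the nonparametric component. For a kernel with eigenvalues $O(\ell^{-1/\tau})$, Lv and Lian allow about $N^{1/(2+\tau)}$ machines. We determine how far this can be improved when there are $N^{o(1)}$ linear covariates and each machine sends one message of $N^{o(1)}$ bits. The critical number of machines is $N^{1-\kappa(\tau)}$, where
$$\kappa(\tau)=\min\Big\{\frac{\tau}{2},\ \frac{\tau^2}{4(1-\tau)}\Big\}.$$
Up to this number, a sketched profile estimator attains the parametric rate for every bounded kernel and every unknown design with the stated decay. With polynomially more machines, every protocol loses a polynomial factor for one fixed continuous kernel, even with shared randomness. The main tool is a simulation theorem: against short messages, noise confined to an unknown low-dimensional subspace hides a signal as well as noise of full rank.

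## 1 Introduction

A common way to handle a large sample is to split it among $m$ machines, let each machine report a short summary, and combine the summaries once. More machines mean less work for each, so one wants to know the largest $m$ that preserves the accuracy of the pooled sample.

We study this question for the partial linear model (PLM)
$$Y_i=X_i'\beta^*+f^*(T_i)+\epsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$
Here $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries and $f^*$ lies in a reproducing kernel Hilbert space (RKHS). The observations are i.i.d., and each machine holds $n=N/m$ of them.

Zhao, Cheng and Liu (2016) analyzed averaging in this model for fixed $p$. Lv and Lian (2017) treated sparse coefficients and a general kernel with eigenvalues $\mu_\ell\lesssim\ell^{-1/\tau}$, $0<\tau<1$. Their bound for the debiased average contains the term $n^{-(2+\tau)/(2+2\tau)}$, which limits $m$ to about $N^{1/(2+\tau)}$. They conclude that smoothness governs how finely the data may be partitioned. An upper bound cannot show whether this is a feature of the estimator or of the problem.

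Sharp limits on $m$ have been studied for averaged smoothing splines and kernel ridge regression (Shang and Cheng, 2017; Liu, Shang and Cheng, 2018). These concern particular algorithms. Lower bounds for arbitrary messages are available for parametric models (Duchi et al., 2014; Braverman et al., 2016), function estimation (Szabó and van Zanten, 2020; Cai and Wei, 2022) and testing (Szabó, Vuursteen and van Zanten, 2023). In those nonparametric problems the machines know a basis adapted to the signal. In (1.1) the eigenfunctions depend on the unknown distribution of $T$, and this is the source of our lower bound.

Our first contribution is an estimator that attains the parametric rate whenever $m\le N^{1-\kappa(\tau)}$. It combines local profiling, as used by Lv and Lian, with random features (Rahimi and Recht, 2007; Avron et al., 2017) and sampling of matrix entries (Achlioptas and McSherry, 2007). It needs no sup-norm condition on the kernel.

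Our second and main contribution is a lower bound with the same threshold, valid for all one-shot protocols. Thus a smoothness restriction is necessary for every $\tau\in(0,1)$. The threshold has an elbow at $\tau=2/3$, which is the eigenvalue decay of univariate Sobolev smoothness $3/4$. The same value appears for locally private quadratic functionals in Butucea, Rohde and Steinberger (2023).

Several earlier ideas inform the lower bound. Hypercontractivity was applied to hidden matchings by Gavinsky et al. (2007) and to random subspaces by Klartag and Regev (2011). Kong and Valiant (2018) showed that an unknown covariance obstructs the estimation of explained variance. Our chain of random matrices resembles the iterated correlation problem of Aaronson and Ambainis (2015). To our knowledge, the threshold and the two theorems of Section 4 are new.

Section 2 describes the protocols and the estimator, and Section 3 states the main results. Section 4 gives two results on local messages. Proofs are in Section 5, open points in Section 6, and standard inequalities in the Appendix.

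**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. For a function $F$ of such a vector, $F^{(j)}$ is the degree-$j$ part of its Hermite expansion, and $F^{(\le j)}$, $F^{(>j)}$ are the corresponding sums. Constants $c,C$ may change between lines and do not depend on $N,m,p,s$. Throughout, $N$ is sufficiently large.

## 2 Background and The Proposed Estimator

### 2.1 Kernels and one-shot protocols

Let $K$ be a continuous positive semidefinite kernel on a compact subset of a Euclidean space, with $K(t,t)\le1$. Its RKHS is $(\mathcal H_K,\|\cdot\|_K)$. The eigenvalues of its integral operator on $L_2(P_T)$ are $\mu_1\ge\mu_2\ge\dots\ge0$. The kernel is known and the design distribution $P_T$ is not.

A *$b$-bit channel* is a family of measurable functions $h_\omega\ge0$, $\omega\in\{0,1\}^b$, with sum one. On input $z$ it outputs $\omega$ with probability $h_\omega(z)$. In a *$b$-bit protocol*, each machine applies its own channel to its data, and the center computes an estimate from the $m$ messages. The channels and the center may use unlimited shared randomness independent of the data.

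### 2.2 The Sketched Profile Estimator

Put $\nu=(1-\tau)/\tau$ and, for a large constant $C_1$,
$$\gamma_N=\min\{n^{-1/\tau},(Nn^{2\nu})^{-1/(2+\tau)}\},\qquad \lambda=\max\{N^{-1/2},\gamma_N\},\qquad \lambda_2=(C_1/n)^{1/\tau}.$$
Machine $l$ has a kernel matrix $\mathbb K_l$ and an $n\times(p+1)$ data matrix $\mathbb D_l=(\mathbb X_l,\mathbf Y_l)$. It forms $\mathbb W_l=(I+\mathbb K_l/(n\lambda_2))^{-1}$ and sends $A_l=\mathbb D_l'\mathbb W_l\mathbb D_l/n$. Let $A$ be the average of the $A_l$. If $\lambda\ge n^{-1/\tau}$, the center sets $\widehat H=A$.

Otherwise a second profiling step removes the remaining bias. Let $k=\lceil C_1\lambda^{-\tau}\rceil$, and let $\psi_1,\dots,\psi_k$ be shared independent centered Gaussian processes with covariance $K$. Machine $l$ forms the $n\times k$ matrix $\mathbb Z_l=(\psi_j(T_i)/\sqrt k)_{i,j}$ and
$$U_l=\mathbb Z_l'\mathbb W_l\mathbb D_l/n,\qquad V_l=\mathbb Z_l'\mathbb W_l\mathbb Z_l/n,\qquad v_l=\operatorname{tr}(\mathbb W_l\mathbb K_l)/(nk).$$
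With $U,V$ the averages over machines, the center would like to compute
$$H=A-U'(V+\lambda I)^{-1}U. \tag{2.1}$$

The matrices $U_l,V_l$ are too large to send, so they are sampled. Let $R=\lceil p^3\log^5N\rceil$. Machine $l$ sends $v_l$, a batch of $R$ entries of $V_l-v_lI$, and two batches of $R$ rows of $U_l$. All indices are independent and uniform. Summing over sampled indices, the center forms
$$\widehat V=\frac1m\sum_l\Big\{v_lI+\frac{k^2}{R}\sum_{(i,j)}(V_l-v_lI)_{ij}\frac{e_ie_j'+e_je_i'}2\Big\},\qquad \widehat U=\frac k{mR}\sum_l\sum_ie_ie_i'U_l .$$
The two batches of rows give two versions $\widehat U_1,\widehat U_2$. Let $\widehat H$ be the symmetric part of $A-\widehat U_1'(\widehat V+\lambda I)^{-1}\widehat U_2$.

In both cases, partition $\widehat H$ according to $(X,Y)$ and set
$$\widehat\beta=\arg\min_\beta\Big\{\tfrac12\beta'\widehat H_{xx}\beta-\beta'\widehat H_{xy}+\lambda_1\|\beta\|_1\Big\},\qquad \lambda_1=C_2\big(\sqrt{\log(2p)/N}+\gamma_N\big). \tag{2.2}$$
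Put $\widehat\beta=0$ if this is undefined. Transmitted numbers are clipped to $[-N^2,N^2]$ and rounded to precision $N^{-10}$. Each message then has $O(p^4\log^6N)$ bits.

## 3 Theoretical Results

Fix $C_0\ge2$ and $\tau\in(0,1)$.

**Assumption A** (Model). In (1.1), $\epsilon\sim N(0,1)$ is independent of $(X,T)$. Also $\|\beta^*\|\le C_0$, $\|f^*\|_K\le C_0$ and $\mathbb Ef^*(T)=0$.

**Assumption B** (Covariates). $|X_j|\le C_0$ for all $j$, and $\operatorname{Var}(X\mid T)\preceq C_0I$.

**Assumption C** (Dependence between $X$ and $T$). The functions $g_j^*=\mathbb E[X_j\mid T=\cdot\,]$ satisfy $\|\sum_jx_jg_j^*\|_K\le C_0\|x\|$ for all $x\in\mathbb R^p$. Also $\mathbb E\operatorname{Var}(X\mid T)\succeq I/C_0$.

**Assumption D** (Eigenvalues and sup-norm). (i) $\mu_\ell\le C_0\ell^{-1/\tau}$. (ii) For all $h\in\mathcal H_K$,
$$\|h\|_{L_\infty(P_T)}\le C_0\|h\|_{L_2(P_T)}^{1-\tau}\|h\|_K^\tau .$$

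These are uniform versions of Assumptions A–D of Lv and Lian, with the following differences.

- We bound $\beta^*$ because messages are finite, and we bound the covariance of $X$ conditionally on $T$.
- They define $g_j^*$ as a projection, which equals the conditional mean when $\mathcal H_K$ is dense in $L_2(P_T)$. We use the conditional mean and allow finite rank.
- The sup-norm in D(ii) is taken with respect to $P_T$, whose support is unknown. This is immaterial for their estimator, which evaluates $K$ only at the data, but our lower bound uses it.

**Theorem 1.** *Suppose that Assumptions A–C and D(i) hold and $p\le N^{1/4}$. For every $\varepsilon>0$ there are constants $C_1,C_2,C$, depending only on $\varepsilon,\tau,C_0$, such that the estimator (2.2) satisfies*
$$\|\widehat\beta-\beta^*\|\le C\sqrt s\Big(\sqrt{\frac{\log(2p)}N}+\gamma_N\Big)$$
*with probability at least $1-\varepsilon$, for every $m$.*

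The term $\gamma_N$ replaces the term $n^{-(2+\tau)/(2+2\tau)}$ of Lv and Lian. It is at most $N^{-1/2}$ exactly when $n\ge N^{\kappa(\tau)}$. The next theorem shows that this exponent cannot be lowered.

**Theorem 2.** *There is a continuous kernel $K_*$ on $[0,1]$, with $K_*(t,t)\le1$, for which the following holds. Fix $\tau\in(0,1)$ and $\delta>0$, and let $p,s\ge1$. If*
$$m\ge N^{1-\kappa(\tau)+\delta}\qquad\text{and}\qquad b\le N^{\tau\delta/500},$$
*then every $b$-bit protocol satisfies*
$$\sup_P\ \mathbb P\big(|\widehat\beta_1-\beta_1^*|\ge N^{-1/2+\delta/7}\big)\ge\frac12-o(1).$$
*The supremum is over distributions satisfying Assumptions A–D for $K_*$, and the $o(1)$ is uniform over protocols.*

**Corollary 1.** *Let $p=N^{o(1)}$ and consider protocols with $N^{o(1)}$ bits per machine. Under Assumptions A–D, the rate $\sqrt{s\log(2p)/N}$ is attainable for all kernels if $m\le N^{1-\kappa(\tau)}$. It is not attainable for $K_*$ if $m\ge N^{1-\kappa(\tau)+\delta}$ for a fixed $\delta>0$.*

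The table gives the exponent of $N$ in the permitted number of machines.

| $\tau$ | $1/4$ | $1/2$ | $2/3$ | $4/5$ |
|---|---|---|---|---|
| Lv and Lian: $1/(2+\tau)$ | $4/9$ | $2/5$ | $3/8$ | $5/14$ |
| Local profiling alone: $1-\tau/2$ | $7/8$ | $3/4$ | $2/3$ | $3/5$ |
| Sharp limit: $1-\kappa(\tau)$ | $47/48$ | $7/8$ | $2/3$ | $3/5$ |

The two regimes have a simple interpretation. The parametric rate requires control of about $k=N^{\tau/2}$ eigendirections. If $n\ge k$, each machine handles them alone. Otherwise it removes about $n$ of them, which leaves features of total variance $n^{-\nu}$. Short messages convey the covariance of these features with spectral error about $n^{-\nu}\sqrt{k/N}$. This is small enough when $n^{2\nu}\ge k$.

## 4 Analysis of Local Messages

This section states the two results behind Theorem 2. Fix $\eta\in(0,1)$, assume $b\le N^{\eta/20}$, and put
$$q=b+\lceil\log^2N\rceil,\qquad\rho=N^{-\eta/4}.$$
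Then $\rho q^2\to0$, and $2^be^{-q}$ is smaller than any power of $1/N$.

Large isotropic noise in the features would hide their weak eigendirections, but it would violate Assumption D. The first result shows that noise of low rank can take its place.

**Theorem 3.** *Let $r\ge nN^\eta$, and let $O$ be a uniformly distributed $n\times r$ matrix with orthonormal rows. Let $G\in\mathbb R^{d\times r}$ and $\mathcal N\in\mathbb R^{n\times d}$ be standard Gaussian, with $O,G,\mathcal N$ independent. For every $b$-bit channel $h$ on $\mathbb R^{n\times d}$ there are $b$-bit channels $\widetilde h_G$ such that, for every $z$,*
$$\mathbb E_G\sum_\omega\Big|\mathbb E_O\,h_\omega(z+OG')-\mathbb E_{\mathcal N}\,\widetilde h_{G,\omega}(z+\mathcal N/\sqrt2)\Big|\le3\cdot2^be^{-q}.$$

The expectation over $G$ is outside the absolute value. Hence all machines may share the same $G$, and the center may know it.

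The second result concerns an experiment with isotropic noise. Let $d=(J+1)k$, and split vectors of $\mathbb R^d$ into blocks $0,\dots,J$ of length $k$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_J)$ be independent standard Gaussian $k\times k$ matrices. Define matrices $L$ and $M$ by
$$(L\zeta)_0=\zeta_0,\qquad(L\zeta)_j=\zeta_j-k^{-1/2}\Gamma_j\zeta_{j-1},\qquad M=k^{-J/2}\Gamma_J\cdots\Gamma_1 .$$
For $\theta=(u,v)\in\mathbb R^{2k}$, put $\bar u=(u,0,\dots,0)$ and $\bar v=(0,\dots,0,v)$. Since $L^{-1}\bar v=\bar v$ and $(L^{-1}\bar u)_J=Mu$,
$$\bar u'(LL')^{-1}\bar v=v'Mu,\qquad\bar v'(LL')^{-1}\bar v=\|v\|^2. \tag{4.1}$$

Let $\mathcal E=\{\max_j\|\Gamma_j\|\le3\sqrt k\}$ and $t_0=3^{-J}/2$. For $|t|\le t_0$, the *prior with index $t$* draws $\Gamma$ and then a centered Gaussian $\theta$ with
$$\mathbb E[uu'\mid\Gamma]=\mathbb E[vv'\mid\Gamma]=I,\qquad\mathbb E[vu'\mid\Gamma]=tM\,1_{\mathcal E}.$$

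In the *chain experiment*, the machines are independent given $(\theta,\Gamma)$. Each observes vectors $\mathbf X,\mathbf Y\in\mathbb R^n$, whose joint law does not depend on $(\theta,\Gamma)$, and the $n\times d$ matrix with rows
$$\mathcal N_i+\sigma L\zeta^{i}+a(X_i\bar u+Y_i\bar v),\qquad i=1,\dots,n. \tag{4.2}$$
Here $\mathcal N_i,\zeta^i$ are fresh independent standard Gaussian vectors, and $\sigma,a$ are numbers. We assume $a^2\max\{\|\mathbf X\|^2,\|\mathbf Y\|^2\}\le\iota$ for a number $\iota$.

**Theorem 4.** *There is an integer $J=J(\eta)$ with the following property. Suppose that $nN^\eta\le k\le N$ and*
$$\max\{k\iota,\ mk\iota^2,\ m^2\iota^2/k\}\le N^{-\eta}. \tag{4.3}$$
*Then, uniformly over $b$-bit channels, the joint laws of the $m$ messages under the priors with indices $t_0$ and $-t_0$ have total variation distance $o(1)$.*

## 5 Proofs

We first prove the two local results, then the lower bound, and finally the upper bound.

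### 5.1 Averaging over Random Subspaces

**Lemma 1.** *Let $\xi$ be a random element and $\Pi_\xi$ an orthogonal projection. Assume that $\mathbb P(\|\Pi_\xi\Pi_{\tilde\xi}\|>\rho)\le\rho^{2q}$ for an independent copy $\tilde\xi$. Let $F_\xi$ be a vector-valued function of a standard Gaussian vector that depends only on the image of that vector under $\Pi_\xi$. Assume $\|F_\xi\|_{L_2}\le1$, and put $F=\mathbb E_\xi F_\xi$.*

*(i) For every set $\mathcal J$ of degrees,*
$$\sum_{j\in\mathcal J}\|F^{(j)}\|_{L_2}^2\le\sum_{j\in\mathcal J}\rho^j\big(\mathbb E_\xi\|F_\xi^{(j)}\|_{L_2}\big)^2+\rho^{2q}.$$

*(ii) Suppose $0\le F_\xi\le1$, and put $\pi=\mathbb EF$ and $\bar\pi=\max\{\pi,e^{-q}\}$. Then*
$$\|F^{(>q)}\|_{L_2}\le e^{-3q},\qquad\sum_{j=1}^q2^{j/2}\|F^{(j)}\|_{L_q}\le\bar\pi/20.$$
*If $\pi\ge e^{-q}$, then also $\|F\|_{L_2}\le2\pi$ and $\mathbb P(|F-\pi|>\pi/2)\le e^{-q}$.*

*Proof.* We have $\|F^{(j)}\|_{L_2}^2=\mathbb E_{\xi,\tilde\xi}\langle F_\xi^{(j)},F_{\tilde\xi}^{(j)}\rangle_{L_2}$. Apply Lemma 3(iii) when $\|\Pi_\xi\Pi_{\tilde\xi}\|\le\rho$. Otherwise the sum of these inner products over $\mathcal J$ is at most one. This proves (i).

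Part (i) gives $\|F^{(>q)}\|_{L_2}^2\le2\rho^q\le e^{-6q}$. By Lemma 3(ii) and Jensen's inequality,
$$\mathbb E_\xi\|F_\xi^{(j)}\|_{L_2}\le q^{j/2}\pi^{1-1/q}\le e\,q^{j/2}\bar\pi .$$
For $j\le q$ we have $\rho^{2q}\le\rho^j\bar\pi^2$, so $\|F^{(j)}\|_{L_2}\le3(\rho q)^{j/2}\bar\pi$. By Lemma 3(i), the sum in (ii) is at most $3\bar\pi\sum_{j\ge1}(2\rho q^2)^{j/2}\le\bar\pi/20$. The last two claims follow from the triangle and Markov inequalities. $\square$

**Proof of Theorem 3.** Define functions of $G$ by
$$F_{z,\omega}=\mathbb E_Oh_\omega(z+OG'),\qquad\Psi_{z,\omega}=\mathbb E_Oh_\omega(z+OG'/\sqrt2).$$
Lemma 1 applies to both with $\Pi_O=I_d\otimes O'O$, by Lemma 4(ii).

Let $\widetilde G$ be an independent copy of $G$. Then $O\widetilde G'$ is standard Gaussian and independent of $(O,G)$. Lemma 3(iv) therefore gives
$$\mathbb E_{\mathcal N}\Psi_{z+\mathcal N/\sqrt2,\omega}(G)=\mathbb E_{\widetilde G}F_{z,\omega}\Big(\frac{G+\widetilde G}{\sqrt2}\Big)=\sum_j2^{-j/2}F_{z,\omega}^{(j)}(G).$$
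Put $h^\circ_{G,\omega}(z)=\sum_{j=0}^q2^{j/2}\Psi_{z,\omega}^{(j)}(G)$. Comparing Hermite components, we obtain
$$\mathbb E_{\mathcal N}h^\circ_{G,\omega}(z+\mathcal N/\sqrt2)=F_{z,\omega}^{(\le q)}(G).$$
The right side is within $e^{-3q}$ of $F_{z,\omega}$ in $L_2$. Also $\sum_\omega h^\circ_{G,\omega}=1$, because $\sum_\omega\Psi_{z,\omega}=1$.

It remains to make $h^\circ$ nonnegative. Fix $z,\omega$ and let $\pi=\mathbb E_G\Psi_{z,\omega}$. Lemma 1(ii) gives $\|h^\circ-\pi\|_{L_q}\le\bar\pi/20$. If $\pi\ge e^{-q}$, the negative part satisfies $h^\circ_-\le\pi|h^\circ/\pi-1|^q$. Otherwise we use $h^\circ_-\le|h^\circ-\pi|$. In both cases $\mathbb E_Gh^\circ_-\le e^{-q}$.

Let $\widetilde h_G$ be the positive part of $h_G^\circ$, normalized to sum to one. Its $\ell_1$ distance from $h_G^\circ$ is $2\sum_\omega(h^\circ_{G,\omega})_-$. Summing the errors over $\omega$ completes the proof. $\square$

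### 5.2 Indistinguishability in the Chain Experiment

**Lemma 2.** *Let $P_1,P_2$ be $\mathbb R^k$-valued polynomials of degree at most $D$ in $\Gamma$. If $J>2D$, then*
$$\mathbb E(P_1'MP_2)^2\le C_J\,k^{-1}\|P_1\|_{L_2}^2\|P_2\|_{L_2}^2.$$

*Proof.* Group the Hermite terms of each polynomial by the set of matrices they involve. This gives at most $2^J$ orthogonal pieces, each involving at most $D$ matrices. It suffices to treat one piece of each polynomial.

Some $\Gamma_j$ occurs in neither piece. The bilinear form then equals $k^{-1/2}x'\Gamma_jy$ with $(x,y)$ independent of $\Gamma_j$, and its second moment is $k^{-1}\mathbb E\|x\|^2\|y\|^2$. Now use Hölder's inequality, Lemma 3(i), and the bounded moments of $\|\Gamma_i\|/\sqrt k$. $\square$

**Proof of Theorem 4.** Take $D=\lceil35/\eta\rceil$ and $J=2D+1$. All bounds below are uniform in $|t|\le t_0$.

*Step 1: derivatives of message probabilities.* Consider one machine. Let $p_\omega(\theta,\Gamma)$ be the probability of message $\omega$, and let $\nabla$ denote differentiation in $\theta$. Put $\xi=(\mathbf X,\mathbf Y,\zeta^1,\dots,\zeta^n)$. Given $\xi$ and $\Gamma$, the parameter $\theta$ shifts $\mathcal N$ through a linear map of norm at most $\sqrt\iota$. Lemma 3(ii), (v) and Jensen's inequality give
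$$\|\nabla^jp_\omega\|_F\le\sqrt{j!}\,(q\iota)^{j/2}p_\omega^{1-1/q}. \tag{5.1}$$

Let $S=\nabla p_\omega/p_\omega$ be the score of the message sent. We have $\sum_\omega p_\omega^{1-i/q}\le2^{ib/q}\le2^i$ for $i\le4$. Hence, given $(\theta,\Gamma)$,
$$\mathbb E\|S\|^4+\mathbb E\|\nabla^2p_\omega/p_\omega\|_F^2\le C(q\iota)^2. \tag{5.2}$$
By (5.1), $p_\omega^{1/q}$ is $\sqrt{\iota/q}$-Lipschitz in $\theta$. Since $qk\iota\to0$,
$$\max\{p_\omega(\theta,\Gamma),e^{-2q}\}=(1+o(1))\max\{p_\omega(0,\Gamma),e^{-2q}\}\quad\text{for }\|\theta\|\le3\sqrt k. \tag{5.3}$$

*Step 2: a low-degree approximation.* Let $\pi_\omega=\mathbb E_\Gamma p_\omega(0,\Gamma)$, and suppose $\pi_\omega\ge e^{-q}$. Given $\xi$, the data involve each $\Gamma_j$ only through its action on a uniformly random $n$-dimensional subspace of $\mathbb R^k$. By Lemma 4(ii) and a union bound over $j$, Lemma 1 applies to $p_\omega(0,\cdot)$.

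It also applies to $F_\omega=\nabla p_\omega(0,\cdot)/\sqrt\iota$. Given $\xi$, this function is a linear contraction of $\mathbb E_{\mathcal N}[h_\omega\mathcal N]$. The norm of its degree-$j$ part is therefore at most that of the degree-$(j+1)$ part of $h_\omega$, viewed as a function of $(\mathcal N,\Gamma)$. Lemma 1(i), Lemma 3(ii) and Jensen's inequality yield
$$\|F_\omega\|_{L_2}^2\le Cq\pi_\omega^2,\qquad\|F_\omega^{(>D)}\|_{L_2}^2\le Cq(\rho q)^{D+1}\pi_\omega^2\le N^{-6}\pi_\omega^2.$$
Put $\bar S_\omega=\sqrt\iota\,F_\omega^{(\le D)}/\pi_\omega$. This is a polynomial in $\Gamma$ alone, and $\|\bar S_\omega\|_{L_2}^2\le Cq\iota$.

Call $\omega$ *regular* for $(\theta,\Gamma)$ if $\pi_\omega\ge e^{-q}$, $\|\theta\|\le3\sqrt k$, and
$$|p_\omega(0,\Gamma)-\pi_\omega|\le\frac{\pi_\omega}2,\qquad\|F_\omega^{(>D)}(\Gamma)\|\le\frac{\pi_\omega}N,\qquad\|\nabla^2p_\omega(0,\Gamma)\theta\|\le q\|\nabla^2p_\omega(0,\Gamma)\|_F .$$
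For a fixed $\omega$ with $\pi_\omega\ge e^{-q}$, regularity fails with probability at most $2N^{-4}$. This follows from Lemma 1(ii), Markov's inequality, and Gaussian concentration for $\theta$, whose covariance given $\Gamma$ is at most $2I$.

By (5.3), Cauchy–Schwarz and $\|p_\omega(0,\cdot)\|_{L_2}\le2\pi_\omega$, the message actually sent is irregular with probability at most
$$2e^{-ck}+4\cdot2^be^{-q}+C\sum_\omega\pi_\omega N^{-2}\le CN^{-2}.$$

For regular $\omega$, (5.3) shows that $p_\omega\asymp\pi_\omega$ on the segment from $0$ to $\theta$. Expand $\nabla p_\omega$ to first order and use (5.1) with $j=2,3$. Since $\iota\le1/k$,
$$\Big\|\frac{\nabla p_\omega(\theta,\Gamma)}{\pi_\omega}-\bar S_\omega\Big\|\le\frac{\sqrt\iota}N+Cq^2\iota+C(q\iota)^{3/2}k\le Cq^2\sqrt\iota\,(k^{-1/2}+k\iota). \tag{5.4}$$
Both vectors on the left have norm at most $C\sqrt{q\iota}$.

*Step 3: two machines.* Split the score of machine $l$ as $S_l=(S_l^u,S_l^v)$. We claim that, for $l\ne l'$,
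$$\mathbb E\big[1_{\mathcal E}\langle S_l^v,MS_{l'}^u\rangle^2\big]\le Cq^6\iota^2(k^{-1}+k^2\iota^2). \tag{5.5}$$
On $\mathcal E$ we have $\|M\|\le3^J$. Irregular messages contribute at most $Cq^2\iota^2/N$, by (5.2), conditional independence and Cauchy–Schwarz. By (5.4), regular messages contribute at most
$$C\sum_{\omega,\omega'}\pi_{l,\omega}\pi_{l',\omega'}\,\mathbb E_\Gamma\langle\bar S^v_{l,\omega},M\bar S^u_{l',\omega'}\rangle^2+Cq^6\iota^2(k^{-1}+k^2\iota^2).$$
The sum runs over messages with $\pi\ge e^{-q}$, and Lemma 2 bounds it by $Cq^2\iota^2/k$. This proves (5.5).

*Step 4: interpolation between the priors.* Fix $\Gamma\in\mathcal E$. Let $\mathbf p(\theta)=\prod_lp_{l,\omega_l}(\theta,\Gamma)$ be the probability of a given list of messages. Lemma 3(vi) gives
$$\frac d{dt}\mathbb E_\theta\,\mathbf p(\theta)=\mathbb E_\theta\sum_{i,j}M_{ij}\partial_{v_i}\partial_{u_j}\mathbf p(\theta)=\mathbb E_\theta[\mathbf p(\theta)\Lambda],$$
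where
$$\Lambda=\sum_{l\ne l'}\langle S_l^v,MS_{l'}^u\rangle+\sum_l\frac{\sum_{i,j}M_{ij}\partial_{v_i}\partial_{u_j}p_{l,\omega_l}}{p_{l,\omega_l}}.$$

Given $(\theta,\Gamma)$, the messages are independent, and both the scores and the terms of the second sum are centered. In particular, terms of the first sum that belong to different unordered pairs are orthogonal. By (5.2), (5.5) and $\|M\|_F^2\le Ck$,
$$\mathbb E[1_{\mathcal E}\Lambda^2]\le Cq^6\big\{m^2\iota^2/k+(mk\iota^2)^2+mk\iota^2\big\}\le Cq^6N^{-\eta}\to0.$$
Off $\mathcal E$ the prior does not depend on $t$. The total variation distance is therefore at most $\int_{-t_0}^{t_0}\mathbb E[1_{\mathcal E}|\Lambda|]\,dt=o(1)$. $\square$

### 5.3 Proof for the Lower Bound

**Proof of Theorem 2.** It suffices to treat $p=1$. Further covariates can be independent random signs with zero coefficients, which the machines can simulate. Since $m\le N$, we may assume $\delta\le\kappa(\tau)$.

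*Step 1: the kernel.* Consider the Hilbert sum $\bigoplus_{d\ge1}\mathbb R^d$. Using space-filling curves, let $\Phi$ map $[1/(d+1),1/d]$ continuously onto the ball of radius $1/\log(d+2)$ in the $d$-th summand. Both endpoints are sent to $0$, and $\Phi(0)=0$. Then $\Phi$ is continuous on $[0,1]$.

Put $K_*(t,t')=\langle\Phi(t),\Phi(t')\rangle$. Its RKHS consists of the functions $\langle w,\Phi(\cdot)\rangle$, with norm $\|w\|$.

*Step 2: parameters.* Let $\eta=\tau\delta/24$, $J=J(\eta)$, and
$$\lambda_0=N^{-1/2+\delta/6},\qquad k=\lfloor\lambda_0^{-\tau}\rfloor,\qquad r=\lceil nN^\eta\rceil,\qquad\Delta=\lambda_0/\log^4N,$$
$$\sigma^2=k\lambda_0r^\nu,\qquad a^2=\sigma^2\Delta/k,\qquad\iota=n\lambda_0^2r^\nu,\qquad c_N^2=r^{-\nu}/(k\log^2N).$$

The hypothesis $n\le N^{\kappa(\tau)-\delta}$ implies
$$n/k\le CN^{-5\delta/6},\qquad r/k\le CN^{-3\delta/4},\qquad n^\nu\le N^{\tau/4-\delta/2}.$$
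For the last inequality, use $\nu\kappa(\tau)=\tau/4$ and $\nu\ge1/2$ when $\tau\le2/3$, and use $\nu\le1/2$ otherwise.

Since $\lambda_0\le k^{-1/\tau}$, we have $\sigma^2\le(r/k)^\nu\le1$ and $\iota\le n\lambda_0/k$. Consequently
$$k\iota\le\frac nk,\qquad mk\iota^2\le N\lambda_0^2\,\frac nk\le CN^{-\delta/2},\qquad\frac{m^2\iota^2}k=\frac{(N\lambda_0^2r^\nu)^2}k\le CN^{-\delta/12}.$$
Thus (4.3) holds.

*Step 3: an auxiliary regression model.* Draw $(\theta,\Gamma)$ from the prior with index $t=\pm t_0$. Draw an independent standard Gaussian $G\in\mathbb R^{d\times r}$. Given these parameters, let $X$ be a random sign and $Y\sim N(0,(1-\Delta)^{-1})$. Put
$$Z=2r^{-1/2}G\xi+\sigma L\zeta+a(X\bar u+Y\bar v), \tag{5.6}$$
where $\xi\in\mathbb R^r$ and $\zeta\in\mathbb R^d$ are standard Gaussian and $X,Y,\xi,\zeta$ are independent.

Let $\Sigma=4GG'/r+\sigma^2LL'$ and $\chi=1-\Delta+a^2\bar v'\Sigma^{-1}\bar v$. The conditional density of $(X,Y)$ given $Z=z$ is proportional to
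$$\exp\big\{-\chi y^2/2+y(a\bar v'\Sigma^{-1}z-xa^2\bar u'\Sigma^{-1}\bar v)+xa\bar u'\Sigma^{-1}z\big\}.$$
Hence $Y\mid X,Z\sim N(\beta X+f(Z),1/\chi)$ and $\mathbb E[X\mid Z]=\tanh g(Z)$, where
$$\beta=-a^2\bar u'\Sigma^{-1}\bar v/\chi,\qquad f(z)=a\bar v'\Sigma^{-1}z/\chi,\qquad g(z)=a\bar u'\Sigma^{-1}z+\chi\beta f(z).$$

With prior probability $1-o(1)$, the event $\mathcal E$ holds, $\|L\|+\|L^{-1}\|\le C$, and $\|G\|+\|\theta\|\le C\sqrt k$. We work on this event.

The matrix $(LL')^{-1}-\sigma^2\Sigma^{-1}$ is positive semidefinite, has bounded norm, and has rank at most $r$. Given $(G,\Gamma)$, each of $u,v$ is standard Gaussian. The bilinear forms of this matrix in $\bar u,\bar v$ are therefore $O_p(r)$. Also
$$\|v\|^2=k+O_p(\sqrt k),\qquad v'Mu=t\|M\|_F^2+O_p(\sqrt k).$$
Chebyshev's inequality, applied to one factor of $M$ at a time, gives $\|M\|_F^2/k\to1$ in probability. From (4.1) we conclude that
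$$\beta=-(t+o_p(1))\Delta,\qquad N(\chi-1)^2=O_p\big(N\lambda_0^2(k^{-1}+r^2/k^2)\big)=o_p(1). \tag{5.7}$$

*Step 4: a nearby model satisfying Assumptions A–D.* For a large constant $C$, let
$$\mathcal S=\{2r^{-1/2}Gx+z:\ \|x\|\le2\sqrt r,\ \|z\|\le C\sigma\sqrt k\}.$$
Then $\mathbb P(Z\notin\mathcal S)\le N^{-2}$. On $\mathcal S$ we have $c_N\|Z\|\le Cr^{-\nu/2}/\log N\le1/\log(d+2)$. We may thus define $T$ as the smallest point with $\Phi(T)=c_NZ$. The linear functions $f,g$ become elements of $\mathcal H_{K_*}$ with
$$\|f\|_K^2+\|g\|_K^2\le Ca^2k/(\sigma^4c_N^2)=C/\log^2N.$$

Define $P^*$ as follows. Draw $Z$ from its law in (5.6), conditioned on $\mathcal S$. Draw $X\in\{-1,1\}$ with mean $g(Z)$. Put $Y=\beta X+f(Z)+\epsilon$ with independent standard normal $\epsilon$. Assumptions A–C hold, where $\mathbb Ef=0$ by symmetry.

Given $(X,Y)$ in (5.6), $g(Z)$ is Gaussian with variance $O(\Delta)$ and mean $O(\Delta)(1+|Y|)$. Thus $\mathbb Eg^6\le C\lambda_0^3=o(1/N)$. Since $|g-\tanh g|\le|g|^3$, the squared Hellinger distance between $P^*$ and (5.6) is at most
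$$C\{N^{-2}+\mathbb Eg^6+(\chi-1)^2\}=o_p(1/N).$$
The two laws of the whole sample are therefore within $o_p(1)$ in total variation.

We now check Assumption D. In (5.6), $\Sigma\preceq\mathbb EZZ'\preceq2\Sigma$, and linear forms in $Z$ have comparable $L_4$ and $L_2$ norms. So under $P^*$ the second moment matrix lies between $\Sigma/2$ and $3\Sigma$. This gives
$$\mu_\ell\le Cr^{-1/\tau}/\log^2N\quad(\ell\le r),\qquad\mu_\ell\le Ck^{-1/\tau}/\log^2N\quad(r<\ell\le d),$$
and $\mu_\ell=0$ for $\ell>d$. Hence D(i) holds.

Any $h\in\mathcal H_{K_*}$ equals $w'Z$ almost surely, for some $w$ with $\|w\|\le c_N\|h\|_K$. Put $h_1=2r^{-1/2}\|G'w\|$ and $h_2=\sigma\|w\|$. Both are at most $C\|h\|_{L_2(P_T)}$, and
$$h_1\le Cr^{-1/(2\tau)}\|h\|_K/\log N,\qquad h_2\le k^{-1/(2\tau)}\|h\|_K/\log N.$$
Taking weighted geometric means, we obtain
$$\|h\|_{L_\infty(P_T)}\le2\sqrt r\,h_1+C\sqrt k\,h_2\le C(\log N)^{-\tau}\|h\|_{L_2(P_T)}^{1-\tau}\|h\|_K^\tau .$$
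This is D(ii).

*Step 5: reduction to the chain experiment.* Fix the shared randomness of the protocol. By Step 4 we may run it on data from (5.6), extending the channels arbitrarily where $T$ is undefined.

On one machine, the matrix with rows $2r^{-1/2}\xi_i'$ has polar decomposition $B^{1/2}O$. Here $O$ is uniform and independent of $B$. By Lemma 4(i), $B\succeq2I$ except with probability $e^{-cr}$. The machine observes $(\mathbf X,\mathbf Y)$ and $B^{1/2}OG'+E$, where $E$ collects the last two terms of (5.6). The tuple $(\mathbf X,\mathbf Y,E,B)$ is independent of $(O,G)$.

For fixed $(\mathbf X,\mathbf Y,B)$, apply Theorem 3 to the channel $z\mapsto h(\mathbf X,\mathbf Y,B^{1/2}z)$ at the point $B^{-1/2}E$. The new channel needs the input $B^{-1/2}E+\mathcal N/\sqrt2$. When $B\succeq2I$, this can be generated from $E+\mathcal N$ by multiplying by $B^{-1/2}$ and adding independent Gaussian noise. The machine can draw $B$ privately.

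Make this replacement on every machine. Given $(G,\theta,\Gamma)$ the machines are independent, so the total variation errors add. Their expected sum is at most $m(3\cdot2^be^{-q}+e^{-cr})=o(1)$. Conditioning every $Y_i$ on $|Y_i|\le\log N$ costs a further $o(1)$.

For each fixed $G$, we now have $b$-bit channels in the experiment (4.2), with $a^2n\log^2N\le\iota$. By Theorem 4, the messages under the two priors are within $o(1)$ in total variation. Every test of the sign of $t$ therefore errs with average probability at least $1/2-o(1)$.

Finally, $t_0\Delta\gg N^{-1/2+\delta/7}$. By (5.7), outside an event of probability $o(1)$, an estimate of $\beta$ with error below $N^{-1/2+\delta/7}$ determines the sign of $t$. This proves the theorem. $\square$

### 5.4 Proof for the Sketched Profile Estimator

**Proof of Theorem 1.** Symbols without the index $l$ refer to the pooled sample, and $\mathbb W$ is block diagonal with blocks $\mathbb W_l$. For $h\in\mathcal H_K$, write $\mathbf h=(h(T_i))_{i\le N}$.

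If no sketch is used, put $Q=\mathbb W$, $H=A$ and $k=0$. Otherwise put $Q=(\mathbb W^{-1}+\mathbb Z\mathbb Z'/(N\lambda))^{-1}$. In both cases $0\preceq Q\preceq I$, and the Woodbury identity gives $H=\mathbb D'Q\mathbb D/N$. The matrix $Q$ depends only on the $T_i$ and the shared processes.

*Step 1: the matrix $Q$.* The trace of a concave function of an operator is concave. So the kernel matrix of $j$ independent observations satisfies, for $x>0$,
$$\mathbb E\operatorname{tr}\{\mathbb K(\mathbb K+jxI)^{-1}\}\le\sum_\ell\frac{\mu_\ell}{\mu_\ell+x}\le Cx^{-\tau}. \tag{5.8}$$
Hence $\mathbb E\operatorname{tr}(I-Q)\le CN/C_1+k$, where $k=O(\sqrt N)$.

When sketching is used, apply Lemma 4(iii) to the columns of $\sqrt k(\mathbb K+N\lambda I)^{-1/2}\mathbb Z$. By (5.8), if $C_1$ is large, then with probability at least $1-\varepsilon/4$,
$$\mathbb Z\mathbb Z'+N\lambda I\succeq(\mathbb K+N\lambda I)/2.$$
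This implies $Q\preceq2N\lambda(\mathbb K+N\lambda I)^{-1}$.

The reproducing property gives $\mathbf h'(\mathbb K+xI)^{-1}\mathbf h\le\|h\|_K^2$. Without sketching, we apply this on each machine and use $\lambda_2\le C\lambda$. In both cases, for $C_1$ large and with probability at least $1-\varepsilon/2$,
$$\operatorname{tr}(I-Q)\le\frac N{4C_0^2},\qquad\mathbf h'Q\mathbf h\le CN\lambda\|h\|_K^2\quad\text{for all }h\in\mathcal H_K. \tag{5.9}$$
We work on this event.

*Step 2: the exact statistic $H$.* Write $\mathbb X=\mathbb G+\mathbb X^\circ$, where $\mathbb G_{ij}=g_j^*(T_i)$. Given the $T_i$ and the shared processes, the rows of $\mathbb X^\circ$ are independent and centered, with bounded entries.

The conditional mean of $\mathbb X^{\circ\prime}Q\mathbb X^\circ/N$ is $N^{-1}\sum_iQ_{ii}\operatorname{Var}(X\mid T_i)$. By Assumptions B, C and (5.9), its smallest eigenvalue is at least $3/(4C_0)-O_p(p/\sqrt N)$. Each entry of the matrix has conditional variance at most $C\|Q\|_F^2/N^2\le C/N$. Also $\|Q^{1/2}\mathbb G\|^2/N\le C\lambda\to0$. Thus $H_{xx}\succeq I/(2C_0)$ except with probability $o(1)$.

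Next,
$$H_{xy}-H_{xx}\beta^*=\big(\mathbb G'Q\mathbf f^*+\mathbb X^{\circ\prime}Q\mathbf f^*+\mathbb X'Q\boldsymbol\epsilon\big)/N.$$
The entries of the first term are $O(\lambda)$ by (5.9). Those of the other two terms are conditionally sub-Gaussian with variance proxy $C/N$. For $C_2$ large, $\|H_{xy}-H_{xx}\beta^*\|_\infty\le\lambda_1/2$ except with probability $\varepsilon/4$.

*Step 3: the sketching error.* We show that $\|\widehat H-H\|=o_p(\lambda)$. Sketching is used only when $\lambda<n^{-1/\tau}$. Then $n\le\sqrt N$ and $\lambda^{2+\tau}\ge1/(Nn^{2\nu})$, so
$$k\le Cm,\qquad kn\lambda_2^2/m\le Ckn^{-2\nu}/N\le C\lambda^2. \tag{5.10}$$

Put $\Theta=(V+\lambda I)^{-1}U$. Each column of $\mathbb D$ is a vector $\mathbf h$ with $\|h\|_K\le C$, plus conditionally independent centered noise of bounded variance. The contribution of $\mathbf h$ to $\Theta$ is the minimizer in
$$\mathbf h'Q\mathbf h=\min_w\big\{(\mathbf h-\mathbb Zw)'\mathbb W(\mathbf h-\mathbb Zw)+N\lambda\|w\|^2\big\}.$$
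It has bounded norm by (5.9). The contribution of the noise has expected squared norm at most
$$\frac CN\operatorname{tr}\{V(V+\lambda I)^{-2}\}\le\frac{Ck}{N\lambda}\le C.$$
Hence $\|\Theta\|_F^2=O_p(p)$.

We have $\mathbb K_l^{1/2}\mathbb W_l\mathbb K_l^{1/2}/n\preceq\lambda_2I$, and $\max_iY_i^2\le Cp\log N$ with probability $1-o(1)$. Gaussian tail bounds, Lemma 4(iv) and a union bound give, with probability $1-o(1)$ and for all $l,i,j$,
$$|(V_l-v_lI)_{ij}|\le C\lambda_2\sqrt n\,\frac{\log N}k,\qquad(U_l)_{ij}^2\le Cp\lambda_2\frac{\log^2N}k.$$

Condition on everything except the sampled indices. Then $\widehat V,\widehat U_1,\widehat U_2$ are independent and unbiased. The centered summands of $\widehat V$ have norm at most $Ck\lambda_2\sqrt n\log N/(mR)$. Their total variance has norm at most $Ckn\lambda_2^2\log^2N/(mR)$. Lemma 4(v) and (5.10) give
$$\|\widehat V-V\|=O_p\big(\lambda\log^2N/\sqrt R\big)=o_p(\lambda/p).$$

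Put $\Omega=(\widehat V+\lambda I)^{-1}$. With probability $1-o(1)$ we have $\|\Omega\|\le2/\lambda$ and $\|\Omega U\|_F\le2\|\Theta\|_F$. Moreover,
$$U'\Omega U-U'(V+\lambda I)^{-1}U=-(\Omega U)'(\widehat V-V)\Theta=o_p(\lambda).$$

Each column of $\widehat U_1$ and $\widehat U_2$ has covariance at most $\varsigma^2I$, where $\varsigma^2=Cp\,n^{-\nu}\log^2N/(NR)$. Taking second moments of the two linear terms and the bilinear term, we find
$$\|\widehat U_1'\Omega\widehat U_2-U'\Omega U\|_F=O_p\big(p\varsigma+p\varsigma^2\sqrt k/\lambda\big)=o_p(N^{-1/2}).$$
The last step uses (5.10). On the events above no clipping occurs, and rounding adds $o_p(1/N)$.

*Step 4: conclusion.* With probability at least $1-\varepsilon$,
$$\widehat H_{xx}\succeq I/(4C_0),\qquad\|\widehat H_{xy}-\widehat H_{xx}\beta^*\|_\infty\le\lambda_1.$$
Comparing the objective in (2.2) at $\widehat\beta$ and $\beta^*$ gives
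$$\frac{\|\widehat\beta-\beta^*\|^2}{8C_0}\le\lambda_1\big(\|\widehat\beta-\beta^*\|_1+\|\beta^*\|_1-\|\widehat\beta\|_1\big)\le2\lambda_1\sqrt s\,\|\widehat\beta-\beta^*\|.$$
This proves the theorem. $\square$

## 6 Conclusions

For general kernels and unknown designs, the smoothness of the nonparametric component does limit the number of machines, as Lv and Lian suggested. With one round of short messages, their exponent $1/(2+\tau)$ can be raised to $1-\kappa(\tau)$ and no further. For $\tau\ge2/3$ the limit is reached by averaging profiled Gram matrices, without shared randomness. For $\tau<2/3$ it is reached by a second, sketched profiling step.

Three points remain open. First, beyond the threshold our two bounds on the error have different exponents. Second, the threshold is established for $p,b=N^{o(1)}$; for larger $p$ our messages are much longer than the $p$ numbers sent by Lv and Lian. Third, Theorem 2 is a worst-case statement. Its proof also applies to the linear kernel on a ball of growing dimension, but it gives no restriction for a particular Sobolev kernel with a regular design.

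## Appendix. Gaussian and Matrix Inequalities

**Lemma 3.** *Let $\mathsf g,\tilde{\mathsf g}$ be independent standard Gaussian vectors and $q\ge2$.*

(i) *A vector-valued polynomial $F$ of degree at most $j$ satisfies $\|F\|_{L_q}\le q^{j/2}\|F\|_{L_2}$.*

(ii) *If $0\le h\le1$, then $\|h^{(j)}\|_{L_2}\le q^{j/2}(\mathbb Eh)^{1-1/q}$.*

(iii) *If $F,\widetilde F$ depend only on the orthogonal projections $\Pi\mathsf g,\widetilde\Pi\mathsf g$ respectively, then*
$$|\langle F^{(j)},\widetilde F^{(j)}\rangle_{L_2}|\le\|\Pi\widetilde\Pi\|^j\|F^{(j)}\|_{L_2}\|\widetilde F^{(j)}\|_{L_2}.$$

(iv) *For $F\in L_2$, $\mathbb E_{\tilde{\mathsf g}}F((\mathsf g+\tilde{\mathsf g})/\sqrt2)=\sum_j2^{-j/2}F^{(j)}(\mathsf g)$.*

(v) *For bounded $h$, the $j$-th derivative of $y\mapsto\mathbb Eh(\mathsf g+y)$ at zero has Frobenius norm $\sqrt{j!}\,\|h^{(j)}\|_{L_2}$.*

(vi) *If $\theta\sim N(0,I+tB)$ and $F$ is smooth with bounded derivatives up to order two, then $\frac d{dt}\mathbb EF(\theta)=\frac12\mathbb E\operatorname{tr}\{B\nabla^2F(\theta)\}$.*

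Parts (i) and (iv) are Gaussian hypercontractivity and Mehler's formula; see Janson (1997). Part (ii) follows from (i) and Hölder's inequality, since $\|h^{(j)}\|_{L_2}^2=\mathbb Ehh^{(j)}$. In (iii), the coefficient tensors lie in the ranges of $\Pi^{\otimes j}$ and $\widetilde\Pi^{\otimes j}$. Parts (v) and (vi) are Gaussian integration by parts.

**Lemma 4.**

(i) *For a standard Gaussian $n\times r$ matrix with $n\le r$, each of the bounds $s_{\max}\le\sqrt r+\sqrt n+x$ and $s_{\min}\ge\sqrt r-\sqrt n-x$ on its singular values fails with probability at most $e^{-x^2/2}$.*

(ii) *If $r\ge nN^\eta$, two independent uniform $n\times r$ matrices with orthonormal rows satisfy*
$$\mathbb P(\|O\widetilde O'\|>\rho)\le2\exp(-N^{\eta/2}/32)=o(\rho^{2q}).$$

(iii) *The second moment matrix $\widehat\Sigma$ of $k$ independent $N(0,\Sigma)$ vectors, with $\Sigma\preceq I$, satisfies*
$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\big(\sqrt{\operatorname{tr}\Sigma/k}+\operatorname{tr}\Sigma/k\big).$$

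(iv) *For a matrix $B$ and $x\ge1$, each of $|\mathsf g'B\mathsf g-\operatorname{tr}B|$ and $|\mathsf g'B\tilde{\mathsf g}|$ exceeds $Cx\|B\|_F$ with probability at most $2e^{-x}$.*

(v) *Independent centered symmetric $k\times k$ matrices with $\|B_i\|\le x$ satisfy*
$$\mathbb E\Big\|\sum_iB_i\Big\|\le C\Big(\Big\|\sum_i\mathbb EB_i^2\Big\|^{1/2}\sqrt{\log2k}+x\log2k\Big).$$

For (i) and (iv) see Vershynin (2018), for (iii) Koltchinskii and Lounici (2017), and for (v) Tropp (2015). For (ii), write $O=(\xi\xi')^{-1/2}\xi$ with $\xi$ standard Gaussian. Then $\|O\widetilde O'\|\le\|\xi\widetilde O'\|/s_{\min}(\xi)$, and $\xi\widetilde O'$ is a standard Gaussian $n\times n$ matrix. Apply (i) to both matrices with $x=\rho\sqrt r/4$.

## References

Aaronson, S. and Ambainis, A. (2015). Forrelation: a problem that optimally separates quantum from classical computing. *STOC*.

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *J. ACM* 54.

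Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*.

Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.* 50.

Duchi, J., Jordan, M., Wainwright, M. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.

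Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Liu, M., Shang, Z. and Cheng, G. (2018). How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948.

Lv, S. and Lian, H. (2017). Debiased distributed learning for sparse partial linear models in high dimensions. arXiv:1708.05487.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *J. Mach. Learn. Res.* 18.

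Szabó, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* 48.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *Ann. Statist.* 44.
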